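\documentclass[a4paper,10pt,notitlepage]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[amsmath,thmmarks]{ntheorem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}

\theorembodyfont{\normalfont}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{nonumberplain}
\theoremsymbol{\ensuremath{\square}}
\newtheorem{proof}{Proof}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\T}{^{\mathrm{T}}}

\title{An elementary proof of strong consistency in a percolation model with colouring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Seeds of $n_c$ colours are scattered independently over the triangular or the square lattice, and each seed dyes its whole bond percolation cluster. Beck and M\'elyk\'uti proved that, in the subcritical regime and under an identifiability assumption, the method of simulated moments gives a strongly consistent estimator of the seeding probabilities and the edge probability from the final colours.

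We derive their theorem from two facts: the strong law of large numbers for coin tossing, and the finiteness of subcritical clusters, which holds by the definition of the critical probability. The proof traps the colour of a vertex between two local variables with rounded parameters. It needs no correlation inequality, no decay estimate and no analysis of pivotal edges.
\end{abstract}

\section{The coloured percolation model}\label{s:intro}

We work with the model of Beck and M\'elyk\'uti~\cite{BM} on the vertex set $L=\mathbb{Z}^2$. In the square lattice, two vertices are adjacent if they differ by $\pm(1,0)$ or $\pm(0,1)$. The triangular lattice also allows $\pm(1,1)$. In either graph, the automorphisms act transitively on the vertices and on the edges. Distance means graph distance. Paths are self-avoiding, and the length of a path is its number of edges, possibly zero.

Attach a \emph{label} $U^\ell_i$ to each vertex~$i$ and colour $\ell\in\{1,\dots,n_c\}$, and a label $V_e$ to each edge~$e$. The labels are independent and uniform on $[0,1]$. At the parameter $\theta=(\lambda^1,\dots,\lambda^{n_c},\mu)$, the vertex $i$ is a \emph{seed} of colour~$\ell$ if $U^\ell_i<\lambda^\ell$, and the edge $e$ is \emph{open} if $V_e<\mu$. The model has $\theta\in[0,1]^{n_c+1}$, but these rules make sense for any real vector. For $i\in J\subseteq L$, put
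\[
Y^\ell_i(\theta,J):=\begin{cases}1&\text{if an open path within $J$ leads from $i$ to a seed of colour $\ell$,}\\0&\text{otherwise.}\end{cases}
\]
Let $C(i)$ be the open cluster of $i$ in~$L$. The critical probability is
\[
p_c:=\inf\{\mu\ |\ \Prob(|C(i)|=\infty)>0\}.
\]
Its value, $2\sin\frac{\pi}{18}$ for the triangular and $1/2$ for the square lattice~\cite{Grimmett}, plays no role below.

Colours are observed in a \emph{window}~$I$. The window runs through a fixed nested sequence of finite, connected subsets of~$L$ with
\[
n_I:=|I|\to\infty\qquad\text{and}\qquad|\Delta I|/n_I\to0,
\]
where $\Delta I$ consists of the vertices outside $I$ that have a neighbour in~$I$. The variables called $Y^\ell_i$ and $\widetilde{Y}^\ell_i$ in~\cite{BM} correspond to $J=L$ and $J=I$, respectively. The task is to recover $\theta$ from the colours in the window.

The main result of~\cite{BM}, recalled in Section~\ref{s:MSM}, says that matching observed and simulated moments achieves this. The original proof, which is the only one known to us, bounds covariances by the FKG and BK inequalities and the exponential decay of the cluster size distribution. The last of these rests on the sharpness of the phase transition \cite[Chapters~5 and~6]{Grimmett}. It then obtains a strong law of large numbers (SLLN) by Etemadi's method, compares $\widetilde Y$ with~$Y$, and makes the law uniform in~$\theta$ through a Lipschitz estimate based on pivotal edges.

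We replace all of this by three short steps. First, variables that depend only on nearby labels obey the SLLN, because they split into finitely many sequences of coin tosses (Section~\ref{s:SLLN}). Second, the colour of a vertex lies between two such variables, for all nearby parameters and all boundary conditions at once (Section~\ref{s:bounds}). Third, only countably many of these bounds are needed, so one null set serves all parameters (Section~\ref{s:ULLN}). The devices involved are classical, and Section~\ref{s:disc} gives their sources.

\section{The method of simulated moments estimator}\label{s:MSM}

Vertices and edges will be treated together. For $J\subseteq L$, let $J_1$ be the family of one-point subsets of~$J$, and $J_2$ the family of edges within~$J$, viewed as two-point sets. Thus $|I_1|=n_I$, and $n_p:=|I_2|\ge n_I-1$ since $I$ is connected. Write $Y^\ell_A:=\prod_{i\in A}Y^\ell_i$. The empirical and theoretical moments are the vectors in $\mathbb{R}^{2n_c}$, indexed by $d\in\{1,2\}$ and the colour~$\ell$,
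\[
M_I(\theta,J):=\left(\frac{1}{|I_d|}\sum_{A\in I_d}Y^\ell_A(\theta,J)\right)_{d,\ell},
\qquad
k(\theta):=\Big(\E Y^\ell_{A_d}(\theta,L)\Big)_{d,\ell}.
\]
Here $J\supseteq I$, and by symmetry the choice of $A_d\in L_d$ does not matter.

The data are generated at the true parameter~$\theta_0$. Their moment vector $\mathcal{M}_I$ may be either $M_I(\theta_0,I)$ or $M_I(\theta_0,L)$. Each simulation $s\in\{1,\dots,n_s\}$ has its own independent copy of the labels. As in \cite[Section~4]{BM}, the labels are kept fixed while $\theta$ and $I$ vary. Simulation~$s$ yields the moments $M^s_I(\theta,I')$, where $I'$ is $I$ or any larger set. The method of simulated moments (MSM) \cite{McFadden,PakesPollard} minimises a quadratic form in the discrepancy
\[
\eta_I(\theta):=\mathcal{M}_I-\frac{1}{n_s}\sum_{s=1}^{n_s}M^s_I(\theta,I')
\]
over a parameter set~$\Theta$. The minimum is attained because $\eta_I$ takes finitely many values. \emph{Identifiability} is the condition that for $\theta\in\Theta$,
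\begin{equation}\label{e:ident}
k(\theta)=k(\theta_0)\quad\Longrightarrow\quad\theta=\theta_0.
\end{equation}

\begin{thm}[Beck and M\'elyk\'uti {\cite[Theorem~2]{BM}}]\label{th:main}
Suppose that $\Theta\subset[0,1]^{n_c}\times[0,p_c[$ is compact, $\theta_0\in\Theta$, identifiability holds and $n_s$ is fixed. Let the $2n_c\times2n_c$ matrix $\Omega$ be symmetric and positive definite. It may depend on the data. It may also vary with~$I$, provided that the ratio $\kappa(\Omega)$ of its largest and smallest eigenvalues almost surely stays bounded. Then, almost surely, every choice of
\[
\hat\theta_I\in\mathop{\mathrm{arg\,min}}_{\theta\in\Theta}\ \eta_I(\theta)\T\,\Omega\,\eta_I(\theta)
\]
converges to $\theta_0$ as $n_I\to\infty$.
\end{thm}

The statement in~\cite{BM} also removes $\{0,1\}^{n_c}$ from the seeding probabilities, for the sake of identifiability. It does not specify how $\Omega$ may vary with~$I$. For a single matrix, random or not, our proviso is automatic. Appendix~\ref{s:Omega} shows that the varying matrix implemented in~\cite{BM} satisfies it, and that the theorem would be false if arbitrary variation were allowed.

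The theorem follows from a law of large numbers in which the parameter may move.

\begin{prop}\label{p:moving}
There is an event of probability one on which the following holds. Whenever $\theta_I\to\theta\in[0,1]^{n_c}\times[0,p_c[$ along a subsequence of the windows, and $I\subseteq J_I\subseteq L$, we have
\[
M_I(\theta_I,J_I)\to k(\theta)
\]
along that subsequence.
\end{prop}

The event does not depend on $\theta$ or $(\theta_I)$, so these may be chosen after the labels are known.

\begin{proof}[Theorem~\ref{th:main}]
Fix an outcome for which $\kappa(\Omega)$ stays bounded and Proposition~\ref{p:moving} applies to the data and to all $n_s$ simulations. Then $\eta_I(\theta_0)\to k(\theta_0)-k(\theta_0)=0$. As $\hat\theta_I$ is a minimiser,
\[
|\eta_I(\hat\theta_I)|^2\le\kappa(\Omega)\,|\eta_I(\theta_0)|^2\to0.
\]
If $\hat\theta_I\to\theta\in\Theta$ along a subsequence, then $\eta_I(\hat\theta_I)\to k(\theta_0)-k(\theta)$ along it. Hence $k(\theta)=k(\theta_0)$, and $\theta=\theta_0$ by~\eqref{e:ident}. So $\theta_0$ is the only limit point of $(\hat\theta_I)$ in the compact set~$\Theta$.
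\end{proof}

\section{Strong law of large numbers with finite-range dependence}\label{s:SLLN}

For an integer $r\ge1$, let $B(A,r)$ be the set of vertices within distance $r$ of~$A$.

\begin{lem}\label{l:SLLN}
Fix $d\in\{1,2\}$ and $r\ge1$. Let $(W_A)_{A\in L_d}$ be $\{0,1\}$-valued variables with a common mean~$p$, where $W_A$ is a function of the labels of the vertices and edges within $B(A,r)$. Then, almost surely,
\[
\frac{1}{|I_d|}\sum_{A\in I_d}W_A\to p.
\]
\end{lem}

\begin{proof}
Put two members of $L_d$ in the same class if one is a translate of the other by a vector of $(2r+2)\mathbb{Z}^2$. There are finitely many classes. Two points of $B(A,r)$ differ by at most $2r+1$ in each coordinate. Within a class, the sets $B(A,r)$ are therefore disjoint and the $W_A$ are independent.

List the members of a class in the order in which they enter the nested windows. The contribution of this class to $\sum_{A\in I_d}(W_A-p)$ is a partial sum, with at most $|I_d|$ terms, of one fixed sequence of centred coin tosses. By the SLLN for coin tossing, it is almost surely $o(|I_d|)$. Now add up the classes.
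\end{proof}

\section{Lower and upper bounds on colours}\label{s:bounds}

Fix a colour and omit it from the notation. For $\theta\in[0,1]^{n_c+1}$ and an integer $r\ge1$, define
\[
\theta^\pm_r:=\frac{\lfloor r\theta\rfloor\pm1}{r},
\qquad\text{so that}\qquad
\theta^-_r<\theta<\theta^+_r\quad\text{and}\quad\lim_{r\to\infty}\theta^\pm_r=\theta.
\]
Operations and inequalities are coordinatewise. Consider only the paths from $i$ of length at most~$r$, and let
\begin{itemize}
\item $W^-_i(\theta,r)$ be the indicator that, at the parameter $\theta^-_r$, one of them is open and ends at a seed;
\item $W^+_i(\theta,r)$ be the indicator that, at the parameter $\theta^+_r$, one of them is open and either ends at a seed or has length exactly~$r$.
\end{itemize}

\begin{lem}\label{l:bounds}
(a) If $\theta^-_r\le\theta'\le\theta^+_r$ and $J\supseteq B(\{i\},r)$, then
\[
W^-_i(\theta,r)\le Y_i(\theta',J)\le W^+_i(\theta,r).
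\]
(b) For each $\theta$ with $\mu<p_c$, almost surely $W^-_i(\theta,r)=W^+_i(\theta,r)=Y_i(\theta,L)$ for all large~$r$.
\end{lem}

\begin{proof}
(a) Raising the parameter preserves seeds and open edges. The first inequality follows because a path from $i$ of length at most $r$ stays in~$J$. The second follows because an open path to a seed either has length at most~$r$ or begins with an open path of length~$r$.

(b) Almost surely, the cluster $C=C(i)$ at $\theta$ is finite and no label equals a coordinate of~$\theta$. The vertices of $C$ and the edges meeting $C$ carry finitely many labels. For large~$r$, these vertices and edges therefore have the same states at $\theta^\pm_r$ as at~$\theta$. At all three parameters, the cluster of $i$ is then~$C$, with the same seeds. If also $r\ge|C|$, every open path from $i$ is shorter than~$r$, so each of the three variables indicates whether $C$ contains a seed.
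\end{proof}

\section{Law of large numbers with a moving parameter}\label{s:ULLN}

\begin{proof}[Proposition~\ref{p:moving}]
It suffices to treat one coordinate, so fix $d$ and the colour. The products $W^\pm_A(\theta,r):=\prod_{i\in A}W^\pm_i(\theta,r)$ depend only on labels within $B(A,r)$. By symmetry, their means $w^\pm(\theta,r)$ do not depend on $A\in L_d$. They involve $\theta$ only through the integer vector $\lfloor r\theta\rfloor$, so only countably many families $(W^\pm_A(\theta,r))_{A\in L_d}$ arise as $\theta$ and $r$ vary. We take the event of probability one on which the conclusion of Lemma~\ref{l:SLLN} holds for all of them.

Let $\theta_I\to\theta$ and $J_I\supseteq I$ be as in the statement, and fix~$r$. Eventually $\theta^-_r\le\theta_I\le\theta^+_r$, and then Lemma~\ref{l:bounds}(a) gives
\[
W^-_A(\theta,r)\le Y_A(\theta_I,J_I)\le W^+_A(\theta,r)
\]
for each $A\in I_d$ with $B(A,r)\subseteq I$. Every other $A\in I_d$ has a vertex within distance $r$ of~$\Delta I$, so there are at most $6(2r+1)^2|\Delta I|=o(|I_d|)$ of those. Averaging over $I_d$, we find that all limit points of
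\[
\frac{1}{|I_d|}\sum_{A\in I_d}Y_A(\theta_I,J_I)
\]
lie in the interval $[w^-(\theta,r),\,w^+(\theta,r)]$. This holds for every~$r$. By Lemma~\ref{l:bounds}(b) and bounded convergence,
\begin{equation}\label{e:close}
\lim_{r\to\infty}w^-(\theta,r)=\lim_{r\to\infty}w^+(\theta,r)=\E Y_{A_d}(\theta,L).
\end{equation}
Since \eqref{e:close} concerns only expectations, it introduces no further null set. This proves the proposition, and with it Theorem~\ref{th:main}.
\end{proof}

\section{Discussion and open problems}\label{s:disc}

Enclosing a large family of functions between members of a small one is the bracketing method of Blum~\cite{Blum} and DeHardt~\cite{DeHardt}. Compactness arguments for consistency go back to Wald~\cite{Wald}, and Santos~\cite{Santos} used monotonicity to prove the consistency of simulation-based estimators for Markov processes. Lemma~\ref{l:SLLN} is not new. Its splitting into independent classes appears in Hoeffding \cite[Section~5]{Hoeffding}, and versions for amenable groups are given by Bergelson, Downarowicz and Misiurewicz~\cite{BDM} and by Frej and Huczek~\cite{FH}. Lemma~\ref{l:bounds}(b) is a stabilisation property of the kind used by Penrose and Yukich~\cite{PY}, and $W^-$ and $W^+$ imitate the free and wired boundary conditions of statistical mechanics. Schumacher, Schwarzenberger and Veseli\'c~\cite{SSV} combine locality with monotonicity in a Glivenko--Cantelli theorem that applies to counts of percolation clusters.

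The closest argument is that of Beck and M\'elyk\'uti themselves, who use the same monotone coupling and also use bracketing \cite[Section~5]{BM}. Their brackets are the full colour variables at two nearby parameters. These have unbounded range, so their SLLN, the continuity of their means and the effect of the boundary each receive a separate estimate. The simplification here is to truncate the range while rounding the parameter. The single limit~\eqref{e:close} then does the work of all three estimates.

We note three consequences, none of which is needed for Theorem~\ref{th:main}.

First, the uniform law of large numbers follows. Taking expectations in the bounds with $J=L$ and using~\eqref{e:close} shows that $k$ is continuous on $[0,1]^{n_c}\times[0,p_c[$. Hence, almost surely,
\[
\sup_{\theta\in\Theta}\ \sup_{J\supseteq I}\ |M_I(\theta,J)-k(\theta)|\to0.
\]
Otherwise some $\theta_I$ and $J_I$ would keep this difference away from zero along a subsequence. A further subsequence on which $\theta_I$ converges would contradict Proposition~\ref{p:moving}.

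Second, subcriticality enters only in Lemma~\ref{l:bounds}(b), and it is unnecessary there when $\lambda^\ell>0$. If $C(i)$ is finite, the proof is unchanged. If $C(i)$ is infinite, it almost surely contains a seed, as seeds are independent of edges. This seed and a finite open path to it are also present at $\theta^-_r$ for large~$r$, so all three variables eventually equal~$1$. Theorem~\ref{th:main} therefore holds, still assuming identifiability, for every compact subset $\Theta$ of
\[
\big\{\theta\in[0,1]^{n_c+1}\ \big|\ \mu<p_c\ \text{ or }\ \min\nolimits_\ell\lambda^\ell>0\big\}.
\]

Third, the labels may be redrawn for each window if the windows strictly increase. Only the last step of Lemma~\ref{l:SLLN} changes. By Hoeffding's inequality~\cite{Hoeffding}, a sum of at most $N$ independent, centred coin tosses exceeds $\varepsilon N$ in absolute value with probability at most $2\mathrm{e}^{-2\varepsilon^2N}$. With $N=|I_d|$, this is summable over the windows, and the Borel--Cantelli lemma applies.

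Our proof is qualitative and does not reproduce the covariance and Lipschitz bounds that \cite{BM} obtain along the way. Identifiability remains a hypothesis, exactly as it is there. We do not settle the conjecture of \cite[Appendix~A]{BM} that it holds, nor the question of asymptotic normality raised in the same paper.

\appendix

\section{Weighting matrices that vary with the window}\label{s:Omega}

The matrix implemented in \cite[Section~6.1]{BM} is diagonal. Its entries are the inverse squares of the coordinates of~$\mathcal{M}_I$, with $1$ used for a vanishing coordinate. If the true $\lambda^\ell$ is positive, Proposition~\ref{p:moving} shows that both coordinates of colour $\ell$ converge to limits of at least $(\lambda^\ell)^2$. If it is zero, they vanish for every~$I$. So $\Omega$ almost surely has a positive definite limit, and $\kappa(\Omega)$ stays bounded.

To see that some restriction is needed, take $n_c=2$, $n_s=1$ and $\Theta=\{\theta_0,\theta_1\}$ with
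\[
\theta_0=(\tfrac12,\tfrac12,0),\qquad\theta_1=(0,\tfrac12,0).
\]
The density of colour~$1$ identifies the parameter. In the data, let $y$ count the vertices of $I$ with colour~$1$, and $z$ the edges of $I$ with colour~$1$ at both ends. Let $y'$ and $z'$ be the same counts in the simulation at~$\theta_0$. Writing $\eta_{d,\ell}$ for the coordinates of~$\eta$, define a positive definite form that depends only on the data by
\[
\eta\T\Omega\,\eta:=(z\,n_I\,\eta_{1,1}-y\,n_p\,\eta_{2,1})^2+\tfrac15|\eta|^2.
\]
At $\eta_I(\theta_1)$, the first term vanishes and the form is at most~$4/5$. At $\eta_I(\theta_0)$, the first term is the integer $(yz'-zy')^2$. Hence $\hat\theta_I=\theta_1$ whenever $yz'\ne zy'$.

Let $n_I\ge2$ and fix $i\in I$. With probability at least $2^{-2}\cdot2^{-6}$, we have $z\ge1$ and no neighbour of $i$ has colour~$1$ in the simulation at~$\theta_0$. On this event, condition on every label except the simulated~$U^1_i$. The two equally likely states of $i$ give the same $z'$ but different values of~$y'$, so at most one of them satisfies $yz'=zy'$. Thus $\Prob(\hat\theta_I=\theta_1)\ge2^{-9}$ for every such window, and the estimator is not even consistent in probability.

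\end{document}
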